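# Convergence of Weighted-Kernel Decentralized Detection Via Weierstrass Preparation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Liang, Xing, and Shen showed that their gradient projection and Gauss-Seidel algorithms for weighted-kernel decentralized detection converge to critical points when the loss is real analytic. Their proof cites the Kurdyka-Łojasiewicz (KL) inequality for subanalytic functions and two general convergence theorems. A short self-contained proof is given here, in which the only nontrivial result used on several variables is the Weierstrass preparation theorem. A small holomorphic disc is drawn through each iterate, and Cauchy's estimate on this disc yields the required lower bound on the gradient. No form of the Łojasiewicz inequality is assumed, and subanalytic sets, curve selection, and resolution of singularities do not appear. One argument treats both algorithms. It also proves that the iterates are bounded, which the original proof requires but does not verify.**

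***Index Terms*—Convergence, decentralized detection, Gauss-Seidel algorithm, gradient projection, Łojasiewicz inequality, Weierstrass preparation.**

## I. Introduction

In nonparametric decentralized detection, the quantizers of the sensors and the decision rule of the fusion center are learned together from training data. Nguyen, Wainwright, and Jordan [1] cast this task as risk minimization with a kernel. Wang, Liang, Xing, and Shen [2] gave each sensor a weight in the kernel and penalized the weights, so that the same minimization also selects sensors.

The resulting problem is nonconvex. The main result of [2] is that, for a real analytic loss, the whole sequence of iterates converges to a critical point. It is stated for gradient projection in [2, Theorem 4] and for a Gauss-Seidel method in [2, Theorem 5].

It is easy to show that the squares of the step lengths are summable. The difficulty is to show that the step lengths themselves are summable. In [2] this is left to the convergence theorems of [3] and to the KL inequality, which in turn rests on subanalytic geometry [4]–[6]. In this paper, we replace that entire chain by one induction on the dimension and one summation.

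### A. Main Contributions

1. We construct holomorphic discs through a given sequence of points, on which finitely many given analytic functions behave like exponentials. The construction uses Weierstrass preparation and elementary facts about roots of polynomials. The classical Łojasiewicz gradient inequality follows from it in a few lines.
2. We deduce both convergence theorems of [2]. An equation that holds at the center of a disc holds on the whole disc, so the constraints need no nonsmooth analysis.
3. We close two gaps in the original argument. The theorems of [3] assume bounded iterates, whereas the risk is not coercive; here boundedness is a conclusion. We also treat the step size $t_\alpha=2/L$, which [2] permits but for which its decrease estimate [2, (41)] gives no strict decrease.

### B. Related Work on Gradient Inequalities

The gradient inequality and its use in bounding the length of a trajectory are due to Łojasiewicz (see [7]). The general proofs known to us use semianalytic or subanalytic sets [4], [7], stratifications [8], curve selection and Puiseux expansions [9], o-minimality [5], or resolution of singularities [10]; a survey is given in [10]. An elementary complex analytic proof for isolated critical points appears in [11]. Constraints are covered by the nonsmooth inequality of [6]. They can also be removed by squaring the variables (see, e.g., [12]), which leaves the classical inequality to be proved.

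Several of our ingredients are borrowed. Lifting through Weierstrass polynomials while controlling differences of roots, and centering a coordinate at a nearest root, come from stratification and preparation theory [13]–[15]. The complex cells of Binyamini and Novikov [15] are the closest relatives of our discs. The saving here is that we follow one sequence of points and never decompose a set. Measuring sequences by a limit of quotients of logarithms is Robinson's valuation [16].

The descent estimates and the final summation are standard [3], [17], [18], apart from a weight that we insert to obtain boundedness. Boundedness of gradient iterates for general definable objectives is studied in [19].

## II. Background on Analytic Functions and Limits

In this section, we state the two textbook tools that we use.

*Theorem 1 (Weierstrass Preparation) [20, Ch. 0]:* Let $g(v,\tau)$ be holomorphic near the origin of $\mathbb C^{n-1}\times\mathbb C$, with $g(0,\cdot)\not\equiv0$. Then $g=UP$ near the origin, where $U$ is holomorphic with $U(0)\ne0$, and $P$ is a monic polynomial in $\tau$, possibly of degree zero, whose coefficients are holomorphic in $v$.

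The second tool is a free ultrafilter $\mathcal U$ on the positive integers, which saves us from repeatedly extracting subsequences. A statement holds for *almost all* $k$ if the set of indices where it holds belongs to $\mathcal U$. Of finitely many exhaustive alternatives, one holds for almost all $k$. Every complex sequence has a limit along $\mathcal U$ in $\mathbb C\cup\{\infty\}$, and these limits obey the usual rules.

The limit along $\mathcal U$ is a linear functional on the space of real sequences for which it is finite. We fix a linear extension $\Lambda$ of it to all real sequences. Two sequences that agree for almost all $k$ have the same value of $\Lambda$.

## III. Problem Formulation

### A. System Model and Notations

The training data are labels $y_i\in\{-1,+1\}$ and observations $x_i^s\in\mathcal X_s$, for samples $i=1,\ldots,N$ and sensors $s=1,\ldots,S$. Sensor $s$ has a weight $\beta^s\ge0$ and a randomized quantizer $Q_s(z|x)$ from the finite set $\mathcal X_s$ to a finite set $\mathcal Z_s$. Thus $Q=(Q_s)$ ranges over a product of simplices $\mathcal Q$. The fusion rule has coefficients $\alpha=(\alpha^1,\ldots,\alpha^N)$. The variable $\theta=(\alpha,\beta,Q)$ ranges over the polyhedron
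$$\mathcal C=\mathbb R^N\times[0,\infty)^S\times\mathcal Q .$$

Define the $N\times N$ matrix $K=K(\theta)$ by
$$K_{ij}=y_iy_j\sum_{s=1}^S\beta^s\sum_{z\in\mathcal Z_s}Q_s(z|x_i^s)\,Q_s(z|x_j^s).\tag{1}$$
On $\mathcal C$ it is positive semidefinite, and $K_{11}\ge\sum_s\beta^s/|\mathcal Z_s|$. Put $m=K\alpha$ and $q=\alpha^{\mathsf T}m$. For a loss $\phi:\mathbb R\to\mathbb R$ and regularization parameters $\lambda_1,\lambda_2>0$, the risk [2, (7)] is
$$G(\theta)=\sum_{i=1}^N\phi(m^i)+\frac{\lambda_1}{2}q+\lambda_2\sum_{s=1}^S\beta^s .\tag{2}$$
With $u=(\phi'(m^i))_i$ and $D=\operatorname{diag}(\phi''(m^i))$, we have
$$\nabla_\alpha G=K(u+\lambda_1\alpha),\qquad \nabla^2_{\alpha\alpha}G=KDK+\lambda_1K .\tag{3}$$

*Definition 1:* A vector $n$ is *normal* to $\mathcal C$ at $\theta\in\mathcal C$ if $\langle n,\tilde\theta-\theta\rangle\le0$ for all $\tilde\theta\in\mathcal C$. The point $\theta$ is *critical* if $-\nabla G(\theta)$ is normal at $\theta$.

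Since $\mathcal C$ is convex, this is the condition $0\in\partial(G+i_{\mathcal C})(\theta)$ used in [2].

### B. Algorithms and Assumptions

Let $\Pi$ denote Euclidean projection. Both algorithms start from any $\theta_0\in\mathcal C$ and use fixed positive step sizes.

*Algorithm 1 (Gradient Projection):*
$$\theta_{k+1}=\Pi_{\mathcal C}\big(\theta_k-t\nabla G(\theta_k)\big).$$

*Algorithm 2 (Gauss-Seidel):*
$$\begin{aligned}
\alpha_{k+1}&=\alpha_k-t_\alpha\nabla_\alpha G(\alpha_k,\beta_k,Q_k),\\
\beta_{k+1}&=\Pi_{[0,\infty)^S}\big(\beta_k-t_\beta\nabla_\beta G(\alpha_{k+1},\beta_k,Q_k)\big),\\
Q_{k+1}&=\Pi_{\mathcal Q}\big(Q_k-t_Q\nabla_QG(\alpha_{k+1},\beta_{k+1},Q_k)\big).
\end{aligned}$$

We call the points at which gradients are evaluated the *visited points*.

*Assumption 1:* The gradient $\nabla G$ is $L$-Lipschitz on a convex, relatively open set $\Omega\subseteq\mathcal C$ that contains the visited points. The set $\Omega$ may be unbounded.

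*Assumption 2:* At least one of the following holds: $\phi$ is convex, $\phi$ is bounded below, or the iterates are bounded.

Both assumptions follow from the hypotheses of [2]. There $L$ is called a Lipschitz constant of $G$ and is used as a Lipschitz constant of $\nabla G$ (see [2, Theorem 2 and (49)]), which is the case $\Omega=\mathcal C$. The loss is convex by the problem formulation in [2, Section III.C].

*Remark 1:* It is important to allow $\Omega\ne\mathcal C$. At $\beta=0$ and $\alpha=(r,0,\ldots,0)$, the derivative $\partial G/\partial\beta^s$ grows quadratically in $r$. Hence neither $G$ nor $\nabla G$ is Lipschitz on all of $\mathcal C$, and the global hypothesis, read literally, is never met. Our proof makes no use of this observation. In contrast, $\nabla G$ is Lipschitz on every bounded convex set when $\phi$ is analytic.

## IV. Main Results

### A. Preliminary on Holomorphic Discs

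In this subsection and in Appendix A, limits are taken along $\mathcal U$, and statements about the $k$th term of a sequence are meant for almost all $k$.

Fix numbers $\varepsilon_k\in(0,1)$ that tend to zero. A sequence $a=(a_k)$ is *small* if $|a_k|\le\varepsilon_k^\delta$ for some fixed $\delta>0$. Sums, constant multiples, and positive powers of small sequences are small. For a sequence of nonzero complex numbers, define its *order* by
$$\nu(a)=\Lambda\left(\frac{\log|a_k|}{\log\varepsilon_k}\right).$$
The order has three properties.

- (O1) $\nu(ab)=\nu(a)+\nu(b)$ and $\nu(\varepsilon)=1$.
- (O2) If $a_k/b_k$ has a finite nonzero limit, then $\nu(a)=\nu(b)$.
- (O3) If $a$ is bounded and not small, then $\nu(a)=0$.

The first two are immediate. In the third, $\varepsilon_k^\delta<|a_k|\le C$ for every $\delta>0$, so the quotient of logarithms tends to zero.

*Definition 2:* A sequence $h=(h_k)$ of holomorphic functions on the open unit disc $\mathbb D$ is *regular* if either $h_k\equiv0$, or $h_k(0)\ne0$ and
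$$\frac{h_k(\zeta)}{h_k(0)}\to e^{\nu(h(0))\zeta}\quad\text{uniformly on }\mathbb D .\tag{4}$$

In the second case $h_k$ has no zeros, and $h_k'(0)/h_k(0)\to\nu(h(0))$ by Cauchy's estimate.

*Proposition 1:* Let $\omega_k\to\omega$ in $\mathbb C^n$, and let $\mathcal G$ be a finite set of functions holomorphic near $\omega$. Then there are holomorphic maps $\gamma_k:\mathbb D\to\mathbb C^n$ with $\gamma_k(0)=\omega_k$ such that $\sup_{\mathbb D}\|\gamma_k-\omega_k\|$ is small and $(g\circ\gamma_k)$ is regular for every $g\in\mathcal G$.

Appendix A contains the proof. By Cauchy's estimate, $\|\gamma_k'(0)\|$ is also small.

*Remark 2:* To see how the proposition is used, let $f$ be analytic near $0$ with $f(0)=0$. Suppose that no inequality $\|\nabla f\|\ge|f|^{1-\delta}$ with $0<\delta<1$ holds near $0$. Choose $\omega_k\to0$ with $\|\nabla f(\omega_k)\|<|f(\omega_k)|^{1-1/k}$, and put $\varepsilon_k=|f(\omega_k)|$. Regularity gives $(f\circ\gamma_k)'(0)/f(\omega_k)\to1$. By the chain rule, this quotient has modulus at most $\varepsilon_k^{\delta-1/k}$ for some $\delta>0$, so it tends to zero. This contradiction proves the Łojasiewicz gradient inequality.

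### B. Convergence of Algorithms

The following two statements contain Theorems 4 and 5 of [2], where $t,t_\beta,t_Q\le1/L$ and $t_\alpha\le2/L$.

*Theorem 2:* Let $\phi$ be real analytic, let Assumptions 1 and 2 hold, and let $t<2/L$. Then the iterates of Algorithm 1 satisfy $\sum_k\|\theta_{k+1}-\theta_k\|<\infty$ and converge to a critical point of $G$.

*Theorem 3:* Let $\phi$ be real analytic, let Assumptions 1 and 2 hold, and let $t_\alpha,t_\beta,t_Q<2/L$. Then the same conclusions hold for Algorithm 2. The value $t_\alpha=2/L$ is also allowed if $\phi$ is convex and, for some fixed $\rho>1$, the set $\Omega$ contains $(\alpha/\rho,\rho\beta,Q)$ for every visited point $(\alpha,\beta,Q)$. The last condition is automatic for $\Omega=\mathcal C$.

*Outline of the Proof:* Let $e_k$ be the excess of $G(\theta_k)$ over its limit, let $d_k=\|\theta_{k+1}-\theta_k\|$, and let $\ell_k=1+\sum_{j<k}d_j$. Each step lowers the risk by at least a multiple of $d_k^2$. Only $\alpha_k$ can be unbounded, and (3) shows that $\|\alpha_k\|^2=O(\ell_k)$. The argument of Remark 2, with the unbounded coordinates replaced by their reciprocals, gives $e_k^{1-\delta}=O(\ell_kd_{k-1})$. A telescoping sum then bounds $\ell_k$. Appendix B gives the details for both theorems together. □

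## V. Conclusion

We proved the convergence theorems for weighted-kernel decentralized detection directly from Weierstrass preparation, without assuming bounded iterates. The same discs handle the analytic loss, the constraints, and the possible escape of the coefficients to infinity. Like the original proof, the argument gives no explicit exponent $\delta$ and does not cover the hinge loss.

## Appendix A: Proof of Proposition 1

We first show that three operations preserve regularity.

*Lemma 1:*

- (a) A product of regular sequences is regular.
- (b) If $g$ and $h$ are regular and $|g_k(0)|\le|g_k(0)+h_k(0)|$, then $g+h$ is regular.
- (c) Let $h_k$ be holomorphic on $\mathbb D$ with $h_k(0)\ne0$. If $\sum_{l=0}^r a_{l,k}h_k^l\equiv0$, where each sequence $a_l$ is regular and $a_r=1$, then $h$ is regular.

*Proof:* Part (a) follows from (O1). For the other parts, observe that if $f$ is regular and $c_k$ are nonzero numbers, then
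$$\frac{f_k(0)}{c_k}\to\kappa\in\mathbb C\quad\Longrightarrow\quad\frac{f_k(\zeta)}{c_k}\to\kappa e^{\nu(c)\zeta}\ \text{ uniformly on }\mathbb D.\tag{5}$$
This is clear from Definition 2 if $\kappa=0$, and follows from (O2) otherwise.

For (b), put $c_k=g_k(0)+h_k(0)$. If $c_k=0$, then $g_k$ and $h_k$ vanish at $0$ and hence identically. Otherwise $g_k(0)/c_k$ and $h_k(0)/c_k$ have finite limits with sum $1$, and we add the two instances of (5).

For (c), put $b_k=h_k(0)$ and $c_k=\max_l|a_{l,k}(0)b_k^l|>0$. The limits $\kappa_l$ of $a_{l,k}(0)b_k^l/c_k$ are finite and not all zero. By (5), applied with the numbers $c_k/b_k^l$,
$$\kappa_{l,k}(\zeta):=\frac{a_{l,k}(\zeta)\,b_k^l}{c_k}\,e^{(l\nu(b)-\nu(c))\zeta}\to\kappa_l\quad\text{uniformly on }\mathbb D.$$
The function $W_k(\zeta)=h_k(\zeta)e^{-\nu(b)\zeta}/b_k$ satisfies $\sum_l\kappa_{l,k}W_k^l\equiv0$ and $W_k(0)=1$. For every sufficiently small number $\eta>0$, the nonzero polynomial $\sum_l\kappa_lW^l$ has no root on the circle $|W-1|=\eta$. Hence $W_k(\mathbb D)$ misses this circle for almost all $k$. Being connected, it lies inside the circle. Thus $W_k\to1$ uniformly, which is (4). □

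We now prove the proposition by induction on $n$. For $n=0$ the functions are constants, which are regular by (O2).

Let $n\ge1$. Translate $\omega$ to $0$ and discard the functions that vanish identically near $0$. Choose linear coordinates $(v,\tau)\in\mathbb C^{n-1}\times\mathbb C$ such that no $g\in\mathcal G$ vanishes identically on the $\tau$-axis. Write $\omega_k=(v_k,\tau_k)$, and add the function $\tau$ to $\mathcal G$. Theorem 1 gives $g=U_gP_g$ for each $g\in\mathcal G$.

Let $P=\prod_gP_g$, of degree $d\ge1$ and with roots $r_1,\ldots,r_d$, and put
$$\Delta(v,T)=\prod_{i,j=1}^d\big(T-(r_i-r_j)\big).$$
The coefficients of $\Delta$ are symmetric polynomials in the roots, so they are holomorphic in $v$. Apply the induction hypothesis to these coefficients and the points $v_k$. It gives discs $\psi_k:\mathbb D\to\mathbb C^{n-1}$, which we lift to $\mathbb C^n$.

*Following the Roots:* Each coefficient of $\Delta(\psi_k(\zeta),T)$ vanishes everywhere or nowhere on $\mathbb D$. Hence the multiplicity of its root $T=0$ does not depend on $\zeta$. That multiplicity is the sum of the squared multiplicities of the distinct roots of $P(\psi_k(\zeta),\cdot)$.

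Under a sufficiently small change of $\zeta$, distinct roots stay apart, so the splitting of a multiple root would lower this sum. Therefore no root splits. A root of multiplicity $\mu$ is a simple root of $\partial_\tau^{\mu-1}P$, so it is locally holomorphic in $\zeta$. Since $\mathbb D$ is simply connected,
$$P(\psi_k(\zeta),\tau)=\prod_{j=1}^d\big(\tau-r_{j,k}(\zeta)\big)$$
with holomorphic functions $r_{j,k}$, any two of which agree everywhere or nowhere. Number them so that $r_{1,k}(0)$ is a root nearest to $\tau_k$. The differences $r_{1,k}-r_{j,k}$ are roots of $\Delta(\psi_k,\cdot)$, so they are regular by Lemma 1(c), or because they vanish identically.

*Lifting the Disc:* Put $c_k=\tau_k-r_{1,k}(0)$. Let $h_k(\zeta)=c_ke^{\nu(c)\zeta}$, with $h_k\equiv0$ if $c_k=0$. Then $h$ is regular. Define
$$\gamma_k=(\psi_k,\ r_{1,k}+h_k),\tag{6}$$
so that $\gamma_k(0)=\omega_k$.

*Verifying Smallness:* The coefficients of $P$ are bounded and Lipschitz near $0$. In particular, the roots and the numbers $c_k$ are bounded. By (O3), either $c$ is small or $h_k$ is constant, so $\sup|h_k-c_k|$ is small. Next, since $P(\psi_k(\zeta),r_{1,k}(\zeta))=0$, there is a constant $C$ such that
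$$\prod_{j=1}^d|r_{1,k}(\zeta)-r_{j,k}(0)|=|P(v_k,r_{1,k}(\zeta))|\le C\sup_{\mathbb D}\|\psi_k-v_k\|=:\eta_k^d .$$
The sequence $\eta_k\ge0$ is small. The connected set $r_{1,k}(\mathbb D)$ is covered by $d$ closed discs of radius $\eta_k$, so its diameter is at most $2d\eta_k$. It follows that $\sup\|\gamma_k-\omega_k\|$ is small.

*Verifying Regularity:* Since $U_g\circ\gamma_k\to U_g(0)\ne0$ uniformly, this factor is regular, of order zero. Since $P_g$ divides $P$, the factor $P_g\circ\gamma_k$ is a product of some of the functions
$$h_k+(r_{1,k}-r_{j,k}),\qquad j=1,\ldots,d.$$
The $j$th function has the value $\tau_k-r_{j,k}(0)$ at $0$. By the choice of the nearest root, this value has modulus at least $|h_k(0)|$. Each of these functions is therefore regular by Lemma 1(b), and $g\circ\gamma_k$ is regular by Lemma 1(a). □

## Appendix B: Proof of Theorems 2 and 3

Write $d_k=\|\theta_{k+1}-\theta_k\|$ and $\ell_k=1+\sum_{j<k}d_j$. Let $m_k,q_k,u_k$ be the values of $m,q,u$ at $\theta_k$. The letters $a,b,c,C$ denote positive constants independent of $k$.

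*Estimating One Step:* Regard Algorithm 1 as having a single block. Consider an update of a block from $v$ to $v^+$ with step size $t$, where $g$ is the partial gradient at the current visited point. By the characterization of projections, $n=(v-v^+)/t-g$ is normal at $v^+$ to the constraint set of the block. Testing this against $v$ gives $\langle g,v^+-v\rangle\le-\|v^+-v\|^2/t$. By Assumption 1 and Taylor's formula, the update lowers $G$ by at least $(1/t-L/2)\|v^+-v\|^2$.

For $t_\alpha=2/L$, note that the linear map $R(\alpha,\beta,Q)=(\alpha/\rho,\rho\beta,Q)$ fixes $m$ and multiplies $K$ by $\rho$. It sends every point $\theta$ of a segment between visited points into $\Omega$. Since $D\succeq0$, (3) gives
$$\rho\,\nabla^2_{\alpha\alpha}G(\theta)\preceq(\nabla^2_{\alpha\alpha}G)(R\theta)\preceq LI .$$
Thus $L$ can be replaced by $L/\rho$ in the decrease for the block $\alpha$, and the coefficient is again positive.

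Adding over the blocks, we obtain in all cases
$$G(\theta_k)-G(\theta_{k+1})\ge a\,d_k^2 .\tag{7}$$
The vectors $n$ of the blocks form a vector $n_{k+1}$ normal to $\mathcal C$ at $\theta_{k+1}$. Each block of $\nabla G(\theta_{k+1})+n_{k+1}$ has norm at most $(L+1/t)d_k$, because its visited point is within $d_k$ of $\theta_{k+1}$. Hence, for $k\ge1$,
$$p_k:=\nabla G(\theta_k)+n_k\quad\text{satisfies}\quad\|p_k\|\le b\,d_{k-1}.\tag{8}$$

*Bounding the Variables:* We claim that $\beta_k$, $m_k$, and $q_k$ are bounded. This is clear if the iterates are bounded. If $\phi$ is bounded below, then $G(\theta_k)\le G(\theta_0)$ and $q_k\ge0$ bound $\beta_k$. If $\phi$ is convex, then $\lambda_1K(\theta_k)\preceq LI$ by (3), and the lower bound on $K_{11}$ bounds $\beta_k$.

In these last two cases $K(\theta_k)$ is bounded, and $\phi$ is bounded below by an affine function. Since $\|m_k\|^2\le\|K(\theta_k)\|\,q_k$, we get
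$$G(\theta_0)\ge G(\theta_k)\ge\tfrac{\lambda_1}{2}q_k-C(1+\sqrt{q_k}).$$
This bounds $q_k$ and then $m_k$, proving the claim.

Consequently $u_k$ is bounded, $G(\theta_k)$ decreases to a finite limit $G^*$, and $d_k\to0$. Put $e_k=G(\theta_k)-G^*$. If some $e_k$ is zero, then the iterates are eventually constant by (7), and their limit is critical by (8). We may therefore assume that all $e_k$ are positive.

In both algorithms, $s_k=\alpha_{k+1}-\alpha_k$ is a negative multiple of $K(\theta_k)(u_k+\lambda_1\alpha_k)$. Hence $\langle u_k+\lambda_1\alpha_k,s_k\rangle\le0$, and
$$\|\alpha_{k+1}\|^2-\|\alpha_k\|^2=2\langle\alpha_k,s_k\rangle+\|s_k\|^2\le\big(2\|u_k\|/\lambda_1+d_k\big)d_k .$$
Summing gives
$$1+\|\alpha_k\|^2\le c\,\ell_k .\tag{9}$$

*Bounding the Gradient From Below:* We claim that for some $\delta\in(0,1)$ and all sufficiently large $k$,
$$e_k^{1-\delta}\le(1+\|\alpha_k\|^2)\,\|p_k\| .\tag{10}$$
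Suppose not. After passing to a subsequence and renumbering, for this step only, we have $e_k<1$ and
$$(1+\|\alpha_k\|^2)\,\|p_k\|\le e_k^{1-1/k}.\tag{11}$$
Adopt the conventions of Section IV.A with $\varepsilon_k=e_k$. Let $J$ be the set of indices $i$ with $|\alpha_k^i|\to\infty$. Introduce coordinates $\sigma^i=1/\alpha^i$ for $i\in J$, and $\sigma^i=\alpha^i$ otherwise. The points
$$\omega_k=(\sigma_k,\beta_k,Q_k,m_k,q_k)$$
have a finite real limit $\omega$. Treat $\sigma,\beta,Q,m,q$ as independent complex variables, and apply Proposition 1 to the following functions:

1. the function $H=\sum_i\phi(m^i)+\frac{\lambda_1}2q+\lambda_2\sum_s\beta^s-G^*$, which is holomorphic near $\omega$ because $\phi$ is real analytic;
2. the coordinates $\sigma^i$ for $i\in J$;
3. the components of $m-K\alpha$ and the function $q-\alpha^{\mathsf T}m$, each multiplied by $\prod_{i\in J}\sigma^i$ so as to become a polynomial;
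4. the constraint functions $\beta^s$, $Q_s(z|x)$, and $\sum_zQ_s(z|x)-1$.

The functions in item 2 are nonzero at $\omega_k$, so they have no zeros on the disc $\gamma_k$. Inverting them gives a holomorphic map $\Theta_k(\zeta)$ in the variables $(\alpha,\beta,Q)$, with $\Theta_k(0)=\theta_k$. The functions in item 3 vanish at $\omega_k$, so they vanish on the disc. Therefore $H\circ\gamma_k=G\circ\Theta_k-G^*$ near $\zeta=0$.

Put $\xi_k=\operatorname{Re}\Theta_k'(0)$. Since $H(\omega_k)=e_k$ has order $1$, regularity gives $(H\circ\gamma_k)'(0)/e_k\to1$. Taking real parts,
$$\langle\nabla G(\theta_k),\xi_k\rangle/e_k\to1 .\tag{12}$$
Every constraint function that vanishes at $\theta_k$ vanishes on the disc. Hence sufficiently short steps from $\theta_k$ in both directions $\pm\xi_k$ stay in $\mathcal C$, and so $\langle n_k,\xi_k\rangle=0$. Thus (12) says that $\langle p_k,\xi_k\rangle/e_k\to1$.

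On the other hand, $d\alpha^i=-(\alpha^i)^2d\sigma^i$ for $i\in J$, and $\|\gamma_k'(0)\|$ is small. Hence $\|\xi_k\|\le(1+\|\alpha_k\|^2)e_k^{\delta}$ for some $\delta>0$. By (11),
$$|\langle p_k,\xi_k\rangle|/e_k\le e_k^{\delta-1/k}\to0 .$$
This contradiction proves (10).

*Summing the Steps:* We return to the full sequence and to ordinary limits. By (8)–(10), $e_k^{1-\delta}\le bc\,\ell_kd_{k-1}$ for large $k$. By (7) and the concavity of $r\mapsto r^\delta$,
$$a\,d_k^2\le e_k-e_{k+1}\le\delta^{-1}e_k^{1-\delta}\,(e_k^\delta-e_{k+1}^\delta).$$
With $M=bc/(a\delta)$, it follows that $d_k^2\le d_{k-1}\cdot M\ell_k(e_k^\delta-e_{k+1}^\delta)$. The inequality of arithmetic and geometric means gives
$$2d_k\le d_{k-1}+M\ell_k\,(e_k^\delta-e_{k+1}^\delta).\tag{13}$$
Choose $j\ge1$ so large that (13) holds for $k\ge j$ and $Me_j^\delta\le1/2$. Summing (13) over $k=j,\ldots,n$ and using $\ell_k\le\ell_{n+1}$, we obtain
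$$\ell_{n+1}-\ell_j\le d_{j-1}+\tfrac12\ell_{n+1}.$$
Thus $\ell_{n+1}\le2(\ell_j+d_{j-1})$ for all $n\ge j$. Hence $\sum_kd_k<\infty$, and $\theta_k$ converges to a point $\theta^*\in\mathcal C$.

Finally, (8) gives $n_k\to-\nabla G(\theta^*)$. Passing to the limit in $\langle n_k,\tilde\theta-\theta_k\rangle\le0$, for each $\tilde\theta\in\mathcal C$, shows that $\theta^*$ is critical. □
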